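# Exact Model-Agnostic Invariance to Solvable Groups in Sublinearly Many Expected Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Group averaging makes a black-box model invariant to a finite group $G$ with $|G|$ forward passes. For product groups, Baltaji et al. (2024) reduce this to roughly the sum of the factor orders by giving up expressivity. We ask what is possible without that loss. The wrapped model must be exactly invariant, depend continuously on the input and the model, and equal the original whenever the original is already invariant. We consider scalar outputs.

For every solvable group we construct such a wrapper that is evaluated without error in $O(|G|^{1-c})$ expected passes, on every model and input, where $c>0$ is absolute. For $2$-groups the cost is $O(|G|^{0.754})$. The wrapper needs no canonicalizer and does not increase Lipschitz constants.

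Adaptivity without randomness gives no such saving. On a triangulable input space with a free action, every deterministic wrapper, however adaptive and nonlinear, can be replaced by a weighted frame of the same cost. Hence for groups of prime-power order, on inputs with enough channels, the deterministic cost is exactly $|G|$.

Finally, for every finite group and enough channels, a zero-error wrapper that inflates perturbations of the input and the model by at most a factor $L$ needs $\Omega((|G|/L)^{2/3})$ expected passes. We do not determine the optimal exponent.

## 1 Introduction

Pretrained models rarely respect the symmetries of the tasks they are used for. Equitune (Basu et al., 2023a) repairs this by averaging the model over a group $G$. It is exact, leaves an already symmetric model unchanged, and keeps the model's robustness to small perturbations. But for a product of $N$ groups it makes $|G_1|\times\cdots\times|G_N|$ forward passes.

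Baltaji et al. (2024) bring the cost down to about $|G_1|+\cdots+|G_N|$. Their design for large product groups needs invariant features or canonical forms of the input, and they point out that it is not universal. This leaves a basic question. If we keep the three properties of averaging listed above, is the cost a sum or a product?

Existing topological lower bounds concern *frames*, which choose the transformed inputs before the model is run and combine the outputs linearly. A general wrapper can do much more. It can use one output to decide where to run the model next, leave the orbit, combine outputs nonlinearly, and toss coins. We allow all of this and prove three results for scalar outputs.

1. **Deterministic wrappers are no cheaper than frames.** For free actions on triangulable spaces, a deterministic $k$-pass wrapper exists if and only if a weighted frame of size $k$ does (Thm. 1). For $p$-groups and inputs with enough channels, all $|G|$ passes are therefore necessary (Thm. 2).
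2. **Coin tosses save a polynomial factor.** Every solvable group has a wrapper with all three properties and expected cost $O(|G|^{1-c})$ (Thms. 3 and 4). The coins affect only which passes are made, never the output. The saving holds even for cyclic groups of prime order, which have no product structure.
3. **The sum is out of reach.** For every finite group and enough channels, a robust zero-error wrapper needs $\Omega(|G|^{2/3})$ expected passes (Thm. 5).

For example, take $N$ independently rotated images with enough channels. The deterministic cost is exactly $4^N$, while the best robust randomized cost lies between $\Omega(2.51^N)$ and $O(2.85^N)$.

The results are stated in §3 and applied in §4. All proofs are in Appendix B.

## 2 Background and Related Works

**Model-agnostic symmetrization.** The main approaches are frame averaging (Puny et al., 2022), canonicalization (Kaba et al., 2023), and equitune and its variants (Basu et al., 2023a;b). Dym et al. (2024) show that canonicalization often cannot be continuous, and introduce weighted frames as a remedy. Knudsen & Weinberger (2024) bound the analog category of a finite group. In our language, the frame size needed for all free actions is between one and three times the order of the largest Sylow subgroup. Tahmasebi & Weber (2025; 2026) show that logarithmically many transformations suffice for approximate symmetry. We study exact symmetry and arbitrary algorithms.

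**Decision trees.** Rivest & Vuillemin (1976) prove that a transitive Boolean function of a prime-power number of variables must read all of them if it separates the two constant inputs. Kahn, Saks & Sturtevant (1984) introduced the topological approach to such statements. These results need a symmetric function. A wrapper that inspects its input may break the symmetry differently at every input, and it need not be monotone. Thm. 1 handles this through a version of the topological argument in which continuity replaces monotonicity.

Randomized evaluation of AND–OR trees is due to Snir (1985) and Saks & Wigderson (1986), and the exponent $0.754$ is theirs. Thm. 3 applies their analysis, together with the test-then-evaluate scheme of Pearl (1980), to a chain of subgroups. O'Donnell et al. (2005) prove an $n^{2/3}$ lower bound for monotone transitive Boolean functions. Thm. 5(a) follows their plan and uses their inequality. Thm. 5(b) uses the load argument for quorum systems (Naor & Wool, 1998).

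**Additional related works.** Pooling over one factor at a time appears in Morère et al. (2017). Our rule for cyclic groups alternates the dilations and erosions of mathematical morphology (Serra, 1982), and skips blocks in the spirit of Boyer & Moore (1977). We know of no earlier polynomial saving for these groups.

## 3 Method

### 3.1 Problem Formulation

Let a nontrivial finite group $G$ act by isometries on a metric space $\mathcal X$. A *model* is a bounded continuous function $M:\mathcal X\to\mathbb R$. Models carry the supremum norm.

**Definition 1.** A *wrapper* is a map $W$ from models to models that is

- *exact*: $WM$ is $G$-invariant for every $M$;
- *lossless*: $WM=M$ whenever $M$ is $G$-invariant;
- *continuous*: $(M,x)\mapsto WM(x)$ is continuous.

It is *$L$-stable* if also $\mathrm{Lip}(WM)\le L\,\mathrm{Lip}(M)$ and $\|WM-WM'\|_\infty\le L\|M-M'\|_\infty$.

Group averaging is a $1$-stable wrapper. Stable wrappers preserve universality: if $M$ is within $\epsilon$ of an invariant target, then $WM$ is within $L\epsilon$ of it.

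**Computational complexity.** An algorithm for $W$ receives $x$ and may compute anything from it for free. It may evaluate $M$ at any points of $\mathcal X$, each chosen after seeing the earlier values. Each evaluation is one *pass*, and the algorithm must output $WM(x)$.

The wrapper has *deterministic cost* at most $k$ if some such algorithm never makes more than $k$ passes. It has *expected cost* at most $k$ if some measurable algorithm with coins is always correct and makes at most $k$ passes in expectation, for every $M$ and $x$.

The group acts on $\mathbb R^G$ by $(h\cdot u)_g=u_{gh}$. For an orthogonal representation $V$, let $\kappa(V)$ be the smallest codimension of the fixed space of a nonidentity element. If $V_0$ is faithful, the input space $V_0^m$ with $m$ *channels* has $\kappa\ge m$.

### 3.2 Characterization of Deterministic Wrappers

Let $\Delta_k\subset\mathbb R^G$ be the set of probability vectors with at most $k$ nonzero entries. Suppose $G$ acts freely on $X$. A *weighted frame of size $k$* on $X$ is a continuous map $w:X\to\Delta_k$ with $w(hx)=h\cdot w(x)$. It gives the wrapper
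$$WM(x)=\sum_{g\in G}w_g(x)M(gx),$$
which is linear and nonadaptive. Our first result is the converse.

**Theorem 1.** *Let $X\subseteq\mathcal X$ be an invariant subspace on which $G$ acts freely and which has an invariant triangulation. If $\mathcal X$ has a wrapper of deterministic cost at most $k$, then $X$ has a weighted frame of size $k$. In particular, when $X=\mathcal X$, the least deterministic cost equals the least frame size.*

Thus every lower bound for weighted frames on such inputs holds, unchanged, for all deterministic algorithms. We combine this with a Borsuk–Ulam statement that follows from known results. Write $V_{\rm free}$ for the points of $V$ with trivial stabilizer.

**Lemma 1.** *For each $p$-group $P$ there is a number $\kappa_P$ with the following property. If $P\le G$ and $\kappa(V)\ge\kappa_P$, then every continuous $P$-equivariant map $V_{\rm free}\to\mathbb R^P$ sends some point to a vector with all entries equal. If $P$ is elementary abelian, one may take $\kappa_P=|P|$.*

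**Theorem 2.** *Let $P\le G$ be a $p$-subgroup and let $\kappa(V)\ge\kappa_P$. Every wrapper on $V$ has deterministic cost at least $|P|$. If $G=P$, the least deterministic cost is exactly $|G|$.*

Some assumption on the dimension is needed, since a free $G$-complex of dimension $d$ always has a frame of size $d+1$.

### 3.3 Beyond Deterministic Wrappers

A *pooling rule* for $G$ is a $G$-invariant function $\Phi:\mathbb R^G\to\mathbb R$ built from the coordinates by minima and maxima. It defines
$$W_\Phi M(x)=\Phi\big((M(gx))_{g\in G}\big).\tag{1}$$
Replacing $x$ by $hx$ replaces the argument $u$ by $h\cdot u$. Also $\Phi(t\mathbf 1)=t$ and $|\Phi(u)-\Phi(v)|\le\|u-v\|_\infty$. So $W_\Phi$ is a $1$-stable wrapper on every input space, including at inputs with nontrivial stabilizers.

Take a chain of subgroups $1=H_0<\cdots<H_\ell=G$. The right cosets $H_jg$ form a tree whose leaves are the elements of $G$. Put $u_g$ at leaf $g$, and take maxima at odd levels and minima at even levels. Right translations are automorphisms of this tree, so the value at the root is a pooling rule. The alternation lets a randomized algorithm prune most of the tree.

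**Theorem 3.** *Let $\gamma=(1+\sqrt{33})/8<0.844$. A group with a subgroup chain of length $\ell$ has a $1$-stable wrapper of expected cost at most $13\gamma^\ell|G|$, on every input space. For a $2$-group this is at most $13|G|^{0.754}$.*

An iterated semidirect product of $N$ nontrivial groups has a chain of length $N$. So the bound improves on equitune by a factor exponential in the number of factors, with no commutativity assumption.

### 3.4 Wrappers for All Solvable Groups

Thm. 3 gives no saving when the group has no proper nontrivial subgroups. In that case we replace cosets by sliding windows.

Regard $u\in\mathbb R^{\mathbb Z_n}$ as a periodic sequence on $\mathbb Z$. Put $m_j=1024^j$ and $\ell_j=32m_{j-1}$, and choose $J$ with $m_J\le n<m_{J+1}$. Set $v_0=u$ and
$$v_j(t)=\begin{cases}\max_{0\le s<\ell_j}v_{j-1}(t+s),& j\text{ odd},\\[2pt] \min_{0\le s<\ell_j}v_{j-1}(t+s),& j\text{ even}.\end{cases}\tag{2}$$
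Let $\Psi_n(u)=\max_t v_J(t)$ if $J$ is even, and $\Psi_n(u)=\min_t v_J(t)$ if $J$ is odd. Each step commutes with shifts, so $\Psi_n$ is a pooling rule.

The windows overlap heavily, so the analysis of trees does not apply. Instead, two nearby witnesses make everything between them irrelevant, and a random order of inspection often finds both witnesses first.

**Lemma 2.** *For every $u$, the value $\Psi_n(u)$ can be computed without error by reading $O(n^{0.993})$ entries in expectation.*

Combining the two rules along a composition series gives the main upper bound.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds. If $H$ is a solvable subgroup of $G$, then $G$ has a $1$-stable wrapper of expected cost at most $13|G|/|H|^c$, on every input space. For solvable $G$ the expected cost is at most $13|G|^{1-c}$.*

**Equivariant outputs.** Suppose $G$ permutes the coordinates of a $d$-dimensional output. Apply $\Phi$ to each coordinate of the aligned outputs $g^{-1}M(gx)$. Coordinatewise pooling commutes with permutations, so the result is exactly equivariant and lossless. The expected cost is at most $d$ times the scalar bound.

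### 3.5 Limits of Randomized Wrappers

**Theorem 5.**

*(a) Let $G$ be any finite group, $V_0$ a faithful orthogonal representation, and $L\ge1$. For all $m\ge m_0(G,V_0,L)$, every $L$-stable wrapper on $V_0^m$ has expected cost at least $\frac1{34}(|G|/L)^{2/3}$.*

*(b) Let $P\le G$ be a $p$-subgroup and let $\kappa(V)\ge\kappa_P$. Every wrapper on $V$, stable or not, has expected cost at least $\sqrt{|P|}$.*

So no lossless continuous design can have cost polynomial in $|G_1|+\cdots+|G_N|$ for all product groups and all input dimensions.

## 4 Applications

### 4.1 Multi-Image Classification

Baltaji et al. consider $N$ images, each rotated independently by a multiple of $90^\circ$. Here $G=C_4^N$ has a subgroup chain of length $2N$. For a scalar score we obtain the following bounds.

| Class of wrappers | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $4^N$ | $4^N$ |
| Zero-error, $1$-stable | $2.51^N/34$ | $13\cdot2.85^N$ |
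| Zero-error | $2^N$ | $13\cdot2.85^N$ |

The upper bounds hold for all images. The lower bounds hold once the number of channels is large in terms of $N$.

### 4.2 Shift Invariance

Let $\mathbb Z_p$ shift a signal of prime length $p$ with $m\ge2$ channels. Then $\kappa=m(p-1)\ge p$. By Thm. 2, every deterministic wrapper makes $p$ passes on some model and input. By Lem. 2, a $1$-stable wrapper needs only $O(p^{0.993})$ passes in expectation. Here the separation already holds for two channels.

## 5 Conclusion

For scalar outputs, exact and lossless invariance to a solvable group can be had for polynomially fewer expected passes than group averaging, without increasing Lipschitz constants. For $p$-groups in high dimension, deterministic algorithms cannot save a single pass, and randomized ones still need a fixed power of $|G|$.

The stable exponent for $2$-groups lies between $2/3$ and $0.754$, and we do not close this gap. We also do not know whether symmetric groups admit a polynomial saving. Our wrappers are sequential and nonsmooth, and they compute a different function from the group average. The savings are asymptotic, and we have not tested them empirically.

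## A Additional Definitions

**Test models.** For $x\in\mathcal X$ and $u\in[0,\infty)^G$, put
$$M_{x,u}(y)=\max_{g\in G}\,u_g\Big(1-\frac{d(y,gx)}{r}\Big)_+,\qquad \varphi(x,u)=WM_{x,u}(x).$$
The radius $r$ is either a positive constant or, at points with trivial stabilizer, $r(x)=\frac12\min_{g\ne e}d(x,gx)$. In both cases $\varphi$ is continuous and has three properties.

- **(T1)** $\varphi(hx,h\cdot u)=\varphi(x,u)$. This holds because $M_{hx,h\cdot u}=M_{x,u}$ and $W$ is exact.
- **(T2)** $\varphi(x,t\mathbf 1)=t$. This holds because $M_{x,t\mathbf 1}$ is invariant and $W$ is lossless.
- **(T3)** If the $|G|$ points $gx$ are at least $2r$ apart, then each value of $M_{x,u}$ depends on at most one known coordinate of $u$. So an algorithm for $W$ computes $\varphi(x,\cdot)$ while reading at most one coordinate per pass.

**Soft pairs.** Fix a nonempty finite simplicial complex $K$ and let $I=[0,1]$. Let $Y'$ be a closed subset of a compact metric space $Y$. We call $(Y,Y')$ *soft* if, for every $n\ge0$, every continuous map
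$$(Y'\times I^n)\cup(Y\times\partial I^n)\to K$$
extends to $Y\times I^n$. The case $n=0$ says that maps on $Y'$ extend to $Y$. The case $n=1$ implies that any two extensions are homotopic relative to $Y'$.

We use two standard facts about maps from a closed subset $A$ of a compact metric space $Y$ into $K$ (Borsuk, 1967). Every such map extends to a neighborhood of $A$. A homotopy of such maps extends to $Y$, starting from any given extension of its initial map.

## B Proofs

### B.1 Deterministic Wrappers

**Lemma 3.** *Let $\pi:Y\to I^d$ be continuous. If every fiber pair $(Y_t,Y'_t)=(\pi^{-1}(t),Y'\cap\pi^{-1}(t))$ is soft, then $(Y,Y')$ is soft.*

*Proof.* By induction on $d$ we may assume $d=1$. Multiplying the pair by $(I^n,\partial I^n)$ preserves the hypothesis. So it suffices to extend a map $\psi:Y'\to K$ to $Y$.

For each $t$, softness extends $\psi$ to $Y'\cup Y_t$, and then it extends to a neighborhood of that set. By compactness, this neighborhood contains the preimage of an interval around $t$. Hence there are $0=t_0<\cdots<t_q=1$ and maps $\psi_i:\pi^{-1}[t_{i-1},t_i]\to K$ that agree with $\psi$ on $Y'$.

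We adjust these maps for $i=1,\dots,q-1$ in turn. On the fiber $Y_{t_i}$, softness gives a homotopy from $\psi_{i+1}$ to $\psi_i$ relative to $Y'_{t_i}$. Combine it with the constant homotopy on $Y'\cap\pi^{-1}[t_i,t_{i+1}]$, and extend it to a homotopy of $\psi_{i+1}$. Replace $\psi_{i+1}$ by the end of this homotopy. It now agrees with $\psi_i$ on $Y_{t_i}$ and still agrees with $\psi$ on $Y'$. The adjusted maps glue to an extension of $\psi$. ∎

**Lemma 4.** *Let $S$ be a nonempty finite set, let $Y\subseteq I^S$ be closed, and let $Y'$ consist of the points of $Y$ with a zero coordinate. If a deterministic algorithm decides membership in $Y$ while always reading fewer than $|S|$ coordinates, then $(Y,Y')$ is soft.*

*Proof.* We use induction on $|S|$. Suppose the algorithm reads nothing, as it must when $|S|=1$. Then $Y$ is empty or is the whole cube. In the latter case, project $I^S\times I^n$ radially away from the point $(2,\dots,2;\frac12,\dots,\frac12)$ until each ray leaves the cube. This is a retraction onto $(Y'\times I^n)\cup(Y\times\partial I^n)$, so the pair is soft.

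Otherwise let $u_s$ be the first coordinate read, and put $\pi(u)=u_s$. Over $t=0$ we have $Y_0=Y'_0$, which is a soft pair. Over $t>0$, the fiber is a closed subset of $I^{S\setminus\{s\}}$, and $Y'_t$ consists of its points with a zero coordinate. The rest of the algorithm decides membership in the fiber with fewer than $|S|-1$ reads. So every fiber pair is soft by induction, and Lem. 3 applies. ∎

**Proof of Thm. 1.** We may assume $1\le k<|G|$. Take $K=\Delta_k$ and use the test models with radius $r(x)$. Define the closed sets
$$Z=\{(x,u)\in X\times I^G:\varphi(x,u)\ge\tfrac12\},\qquad Z'=\{(x,u)\in Z:|\operatorname{supp}u|\le k\}.$$
They are invariant by (T1). By (T2), $Z$ contains every $(x,\mathbf 1)$ and no $(x,\mathbf 0)$. So
$$\psi(x,u)=u/\|u\|_1$$
is an equivariant map $Z'\to\Delta_k$. We will extend it equivariantly to $Z$.

First fix $x$. We claim that the fiber pair $(Z_x,Z'_x)$ is soft. We obtain $Z_x$ from $Z'_x$ by adding the sets $Y_S=Z_x\cap(I^S\times\{0\})$ with $|S|>k$, in order of increasing $|S|$. Each $Y_S$ meets what has already been added exactly in its points with a zero coordinate in $S$. By (T3), membership in $Y_S$ is decided with at most $k<|S|$ reads. So Lem. 4 solves every extension problem one set $Y_S$ at a time, which proves the claim.

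Now extend $\psi$ over the simplices of $X$ in order of dimension. The group permutes the simplices freely, since an element that preserves a simplex fixes a point of it. Choose one closed simplex $\sigma$ in each orbit. The pair
$$\big(Z|_\sigma,\ Z'|_\sigma\cup Z|_{\partial\sigma}\big)$$
has fiber $(Z_x,Z'_x)$ over interior points and $(Z_x,Z_x)$ over boundary points. Embedding $\sigma$ in a cube, we see from Lem. 3 that the pair is soft. Extend $\psi$ over $Z|_\sigma$, and define it over the translates of $\sigma$ by equivariance. Distinct translates meet only in their boundaries, where $\psi$ is already equivariant, so this is consistent.

The map $w(x)=\psi(x,\mathbf 1)$ is equivariant and continuous on every simplex. It is therefore a weighted frame of size $k$. ∎

**Proof of Lem. 1.** The space $V_{\rm free}$ is the complement of finitely many subspaces of codimension at least $\kappa(V)$. By general position it is $(\kappa(V)-2)$-connected. Suppose an equivariant map avoids the constant vectors. Subtracting the smallest entry and normalizing gives a $P$-map to the boundary $\Sigma$ of the probability simplex on $P$. This is a sphere of dimension $|P|-2$ with no $P$-fixed point.

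For elementary abelian $P$, there is no $P$-map from a $d$-connected space to a fixed-point-free $d$-sphere (Volovikov, 1996). So $\kappa_P=|P|$ works.

Otherwise $|P|\ge4$, and $\Sigma$ is simply connected. Let $E$ be a contractible free $P$-complex with skeleta $E^n$. There is no $P$-map $E\to\Sigma$ (Knudsen & Weinberger, 2024, Props. 2.1 and 4.3). We show that the same holds for some skeleton.

Let $A_n$ be the set of equivariant homotopy classes of maps $E^n\to\Sigma$ that extend equivariantly to $E^{n+1}$. The set $A_0$ has one element. By obstruction theory (tom Dieck, 1987, §II.3), each fiber of the restriction $A_n\to A_{n-1}$ has at most $|H^n(P;\pi_n\Sigma)|$ elements. This number is finite for $n\ge1$, because $\pi_n\Sigma$ is finitely generated. If every $A_n$ were nonempty, König's lemma would give a compatible sequence of classes. Homotopy extension would then assemble a $P$-map $E\to\Sigma$.

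So some $E^n$ has no $P$-map to $\Sigma$. This skeleton maps equivariantly to every $(n-1)$-connected $P$-space, so $\kappa_P=n+1$ works. ∎

**Proof of Thm. 2.** Choose representatives $t$ for the cosets $tP$. For $\nu\in\mathbb R^G$, define $\bar\nu\in\mathbb R^P$ by
$$\bar\nu_h=\sum_t\nu_{th}.\tag{3}$$
This map is $P$-equivariant and does not increase the size of the support.

The quotient $V_{\rm free}/G$ is a smooth manifold, so $V_{\rm free}$ has an invariant triangulation. By Thm. 1, a wrapper of deterministic cost $k$ gives a frame $w$ of size $k$ on $V_{\rm free}$. By Lem. 1, the probability vector $\bar w(x)$ is uniform for some $x$. Hence $k\ge|P|$. Group averaging gives the upper bound $|G|$. ∎

### B.2 Randomized Wrappers

All recursive calls below use fresh coins.

**Proof of Thm. 3.** First consider a *test*, which decides whether the value of a node is greater than a given $\theta$. The same analysis decides whether it is at least $\theta$. Thresholding turns maxima into OR gates and minima into AND gates. Test the children in random order, and stop as soon as one of them decides the gate.

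Call an outcome *unanimous* if it is $0$ at an OR gate or $1$ at an AND gate, and *decided* otherwise. Since the gates alternate, a child gate decides its parent exactly when its own outcome is unanimous. Let $a_j|H_j|$ and $d_j|H_j|$ be the largest expected costs of a level-$j$ test with a unanimous and a decided outcome. Set $a_0=d_0=1$.

Put $b=[H_j:H_{j-1}]\ge2$. When a deciding child exists, on average at most $(b-1)/2$ children precede the first one. Hence
$$a_j\le d_{j-1},\qquad d_j\le\frac{a_{j-1}}b+\frac{b-1}{2b}\,d_{j-1}.$$
The constant $\gamma$ satisfies $\gamma^2=\gamma/4+1/2$, so
$$\frac1{b\gamma}+\frac{b-1}{2b}\le\frac1{2\gamma}+\frac14=\gamma.$$
By induction $d_j\le\gamma^j$ and $a_j\le\gamma^{j-1}$. So every level-$j$ test costs at most $\gamma^{j-1}|H_j|$ in expectation.

To find the exact value of a node, order its children randomly and evaluate the first. Test whether each later child is strictly better than the best so far, and evaluate it only if it is. The $i$th child is evaluated with probability at most $1/i$, and $\sum_{i\le b}1/i\le3b/4$. So if $z_j|H_j|$ is the largest expected cost of an evaluation at level $j$, then
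$$z_0=1,\qquad z_j\le\tfrac34z_{j-1}+\gamma^{j-2}.$$
Since $13(\gamma^2-\frac34\gamma)>1$, induction gives $z_j\le13\gamma^j$.

A $2$-group has a chain of length $\log_2|G|$, and $\log_2(2\gamma)<0.754$. ∎

**Proof of Lem. 2.** We first decide whether $\Psi_n(u)>\theta$, and then recover the value.

*Step 1: the test.* Define
$$B_0=\{t:u_t>\theta\},\qquad B_j=\{t:[t,t+\ell_j)\cap B_{j-1}=\emptyset\}.$$
By (2), $B_j=\{v_j>\theta\}$ for even $j$ and $B_j=\{v_j\le\theta\}$ for odd $j$. So it suffices to decide whether $B_J$ is empty.

A *level-$j$ block* is an integer interval $[im_j,(i+1)m_j)$. We give a procedure that returns $B_j\cap Q$ for a level-$j$ block $Q$. At level $0$ it reads one entry.

For $j\ge1$, the answer depends only on $B_{j-1}$ in $1056$ consecutive level-$(j-1)$ blocks, which we call *cells*. These are the $1024$ cells in $Q$ and the next $32$. Visit the cells in uniformly random order. Skip a cell if two points $x,y\in B_{j-1}$ have already been found, with $x$ to its left, $y$ to its right, and $y-x\le\ell_j$. Otherwise call the procedure on that cell.

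A window of length $\ell_j$ that meets a skipped cell contains $x$ or $y$. So $t\in Q$ lies in $B_j$ exactly when $[t,t+\ell_j)$ contains no point that was found. The procedure is therefore always correct.

*Step 2: the probability of skipping.* Call a cell $C$ *sheltered* if the $1056$ cells contain points $x,y\in B_{j-1}$, with $x$ to its left, $y$ to its right, and $y-x\le\ell_j$. With probability $1/3$, the cells containing $x$ and $y$ are both visited before $C$. We claim that $C$ is then skipped.

If the cell of $x$ was not skipped, then $x$ has been found. If it was skipped, then it lies between found points $x'<y'$ with $y'-x'\le\ell_j$. The point $y'$ is not in $C$, because $C$ has not been visited. If $y'$ is to the right of $C$, then $C$ is skipped. Otherwise $y'$ lies between $x$ and $C$.

So either $C$ is skipped, or a point in $[x,\min C)$ has been found. Likewise, either $C$ is skipped, or a point in $(\max C,y]$ has been found. Two such points also cause $C$ to be skipped. This proves the claim, so a sheltered cell is called with probability at most $2/3$.

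*Step 3: counting unsheltered cells.* Call a cell *empty* if it misses $B_{j-1}$. Divide the cells into $33$ consecutive runs of $32$, each of length $\ell_j$. In a run, every nonempty cell other than the first and last nonempty ones is sheltered. So at most $66$ nonempty cells are unsheltered.

Suppose now that $B_j\cap Q=\emptyset$. Then runs $1$ and $32$ meet $B_{j-1}$, since they are windows starting in $Q$. Take an empty cell in runs $2,\dots,31$, and let $x$ and $y$ be the nearest points of $B_{j-1}$ on its two sides. If $y-x>\ell_j$, then $x+1\in B_j\cap Q$, which is impossible. So the cell is sheltered. In this case at most $66+96=162$ cells are unsheltered in total.

*Step 4: the cost of the test.* Let $f_j$ be the largest expected cost on a level-$j$ block. Let $e_j$ be the largest on a block that misses $B_j$. Then $e_0=f_0=1$, and Steps 2 and 3 give
$$e_j\le\big(\tfrac23\cdot1056+\tfrac13\cdot162\big)f_{j-1}=758f_{j-1},$$
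$$f_j\le1056\max\{e_{j-1},\tfrac23f_{j-1}\}+22f_{j-1}.$$
Put $\Lambda=0.9\cdot1024=921.6$. We have $758\cdot2\le1.7\Lambda$ and $1056\cdot1.7+44\le2\Lambda$. So by induction $e_j\le1.7\Lambda^j$ and $f_j\le2\Lambda^j$.

At most $2n/m_J$ level-$J$ blocks cover one period. The test therefore has expected cost at most $4n\cdot0.9^J\le T$, where $T=5n^{0.985}$.

*Step 5: the exact value.* Write $\Psi=\Psi_n(u)$. Read each entry independently with probability $q=n^{-0.0075}$. By binary search with $O(\log n)$ tests, find the largest sampled value $\theta_0<\Psi$. Put $\theta_0=-\infty$ if there is none.

Start from $\theta=\theta_0$ and run the test. If it reports $\Psi>\theta$, let $\theta'$ be the smallest value greater than $\theta$ that this run read. The test uses entries only through the bits $\mathbf 1[u_t>\theta]$. With the same coins it would therefore give the same answer at every threshold in $[\theta,\theta')$. Since it never errs, $\theta'$ exists and $\Psi\ge\theta'$. Replace $\theta$ by $\theta'$ and repeat. When the test first reports $\Psi\le\theta$, we have $\Psi=\theta$.

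Each distinct value below $\Psi$ was sampled independently with probability at least $q$. So the expected number of distinct values in $(\theta_0,\Psi]$ is at most $1/q$. The total expected cost is
$$qn+O\big(T(\log n+1/q)\big)=O(n^{0.993}).\qquad∎$$

**Proof of Thm. 4.** Let $H'\le H''$ be subgroups of $G$, and let $\Phi'$ be a pooling rule for $H'$. For $u\in\mathbb R^{H''}$, put $F(g)=\Phi'((u_{hg})_{h\in H'})$. This depends only on the coset $H'g$. Replacing $u$ by $g_0\cdot u$ replaces $F(g)$ by $F(gg_0)$.

So the maximum of $F$ over the cosets is a pooling rule for $H''$, and it multiplies the expected cost by at most $[H'':H']$. If $H'$ is normal of prime index $p$, the cosets are permuted by cyclic shifts, and we may apply $\Psi_p$ instead. By Lem. 2 there is an absolute $p_0\ge2$ such that, for $p>p_0$, this multiplies the expected cost by at most $p^{0.994}$.

Take a composition series of $H$. All its indices are prime. There are two cases.

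- The indices greater than $p_0$ have product at least $|H|^{1/2}$. Use $\Psi_p$ at those steps, and maxima at the other steps and from $H$ to $G$. The expected cost is at most $|G|\,|H|^{-0.003}$.
- Otherwise the series has length at least $\log|H|/(2\log p_0)$. Extend it to a chain ending in $G$ and apply Thm. 3.

So the theorem holds with $c=\min\{0.003,\ \log(1/\gamma)/(2\log p_0)\}$. ∎

### B.3 Lower Bounds for Randomized Wrappers

The next inequality is due to O'Donnell et al. (2005). We recall their proof because our variables are continuous.

**Lemma 5.** *Let $y$ have independent coordinates and let $y'$ be an independent copy. Let $y^{(g)}$ be $y$ with coordinate $g$ replaced by $y'_g$. Suppose a bounded function $F$ is computed without error by an algorithm that reads coordinate $g$ of $y$ with probability $\delta_g$. Then*
$$\mathbb E|F(y)-F(y')|\le\sum_g\delta_g\,\mathbb E|F(y)-F(y^{(g)})|.$$

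*Proof.* Fix the coins, and let $g_1,\dots,g_s$ be the coordinates read on $y$. Let $z_i$ agree with $y$ on $g_{i+1},\dots,g_s$ and with $y'$ elsewhere. Then $F(z_0)=F(y)$ and $z_s=y'$.

Condition on the first $i-1$ answers, in the event that $s\ge i$. This determines $g_i$. Each later coordinate of $y$ is fresh when it is read, so $z_{i-1}$ has the law of $y$. The vector $z_i$ is obtained from it by resampling coordinate $g_i$ independently. Apply the triangle inequality and sum over $i$. ∎

**Proof of Thm. 5(a).** Let $k\ge1$ bound the expected cost. Put $n=|G|$, $a=\sqrt{2\ln(2n)}\ge1$ and $\epsilon=L/(5n)$.

*Step 1: an input at which the wrapper is nearly symmetric.* Let $x$ be a centered Gaussian vector in $V_0^m$ with variance $1/m$ in every direction. Since $V_0$ is faithful, the law of large numbers gives a constant $r>0$ such that the points $gx$ are at least $2r$ apart with probability tending to $1$ as $m\to\infty$. Use test models with this radius and with $u\in[0,a]^G$.

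Each $M_{x,u}$ is $(a/r)$-Lipschitz, and
$$\|M_{x,u}-M_{x',u'}\|_\infty\le(a/r)\|x-x'\|+\|u-u'\|_\infty.$$
By stability, $\varphi$ is $(2La/r)$-Lipschitz in $x$, and $L$-Lipschitz in $u$ for the supremum norm. The Gaussian Poincaré inequality gives
$$\operatorname{Var}_x\varphi(x,u)\le(2La/r)^2/m.$$
By (T1), $\varphi(x,h\cdot u)$ and $\varphi(x,u)$ have the same mean. Apply Chebyshev's inequality to their difference, for all $h$ and all $u$ in a finite $\epsilon/(4L)$-net of $[0,a]^G$. For $m\ge m_0(G,V_0,L)$ we obtain a point $x$ whose orbit is $2r$-separated and which satisfies
$$|\varphi(x,h\cdot u)-\varphi(x,u)|\le\epsilon\quad\text{for all }h\in G,\ u\in[0,a]^G.\tag{4}$$

Fix this $x$. For $y\in\mathbb R^G$, let $F(y)=\varphi(x,u)$, where $u$ is $y$ with each coordinate clipped to $[0,a]$. By (T3), $F$ is computed with at most $k$ reads in expectation. Let $\mathbb P_t$ be the law $N(t\mathbf 1,\mathrm{Id})$ of $y$, and put $\mu(t)=\mathbb E_tF$.

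*Step 2: few reads force concentration.* Let $I_g=\mathbb E_t|F(y)-F(y^{(g)})|$. A number $s$ lies between two independent standard Gaussians with probability at most $e^{-s^2/2}$. Hence $I_g\le\sqrt{2\pi}\,\mathbb E_t|\partial_gF|$.

Since $F$ is $L$-Lipschitz for the supremum norm, $\sum_g|\partial_gF|\le L$ almost everywhere. By (4), any two of the $I_g$ differ by at most $2\epsilon$. So
$$I_g\le\sqrt{2\pi}L/n+2\epsilon\le3L/n.$$
Put $\eta=3kL/n$. Lem. 5 and Jensen's inequality give $\mathbb E_t|F-\mu(t)|\le\eta$. Therefore
$$\mathbb P_t\big(|F-\mu(t)|\le4\eta\big)\ge3/4\quad\text{for every }t.\tag{5}$$

*Step 3: few reads cannot detect a small shift.* Let $|t-t'|\le1/(2\sqrt k)$. Each newly read coordinate adds $(t-t')^2/2$ to the relative entropy between the runs under $\mathbb P_t$ and $\mathbb P_{t'}$. The total is at most $1/8$. By Pinsker's inequality, the two laws of $F$ are within total variation distance $1/4$.

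So the events in (5) for $t$ and $t'$ have $\mathbb P_{t'}$-probabilities at least $1/2$ and $3/4$. They intersect, which gives
$$|\mu(t)-\mu(t')|\le8\eta.$$

Under $\mathbb P_{-a}$, all coordinates are negative with probability at least $1-ne^{-a^2/2}=1/2$. In that event $F=0$ by (T2), so (5) gives $|\mu(-a)|\le4\eta$. In the same way $|\mu(2a)-a|\le4\eta$. Moving from $-a$ to $2a$ takes $\lceil6a\sqrt k\rceil$ steps, so
$$a\le8\eta\,(6a\sqrt k+2)\le64\,\eta\,a\sqrt k.$$
Hence $k^{3/2}\ge n/(192L)$, and $192^{2/3}<34$. ∎

**Proof of Thm. 5(b).** Let $k$ bound the expected cost, and use test models on $V_{\rm free}$ with radius $r(x)$. For $S\subseteq G$ with $|S|\le k$, define the continuous function
$$\omega_S(x)=\Big(\tfrac12-\max\big\{|\varphi(x,u)|:u\in I^G,\ u|_S=0\big\}\Big)_+.$$
On $u=\mathbf 0$, some run reads a set $S$ of at most $k$ coordinates. Since the algorithm never errs, $\omega_S(x)=1/2$ for this set. So
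$$\nu_g(x)=\sum_{S\ni g}\omega_S(x)\Big/\sum_S\omega_S(x)$$
is well defined and continuous. It is equivariant by (T1), and $\sum_g\nu_g(x)\le k$.

By Lem. 1 and (3), the vector $\bar\nu(x)$ is constant for some $x$. At this point $\nu_g(x)\le k/|P|$ for every $g$.

On $u=\mathbf 1$, some run at $x$ reads a set $T$ of at most $k$ coordinates. The indicator vector of $T$ produces the same run, so $\varphi(x,\mathbf 1_T)=1$. Hence $T$ meets every $S$ with $\omega_S(x)>0$. It follows that
$$1\le\sum_{g\in T}\nu_g(x)\le k^2/|P|.\qquad∎$$
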